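\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\C}{{\mathbb C}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Pt\'ak's rate of convergence and its range of validity for the matrix square root iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Newton's iteration for the square root of a positive number $\gamma^2$, the length of a step determines the length of the next step and the remaining error. We ask for which matrices $A$, without eigenvalues on the closed negative real axis, these scalar laws remain valid as inequalities in the spectral norm for all initial matrices $\alpha I$, $\alpha>0$. For the first law, Pt\'ak's rate of convergence, this is so if and only if the numerical range of $A$ lies in $\re z\geq\gamma^2$. For the second, the error estimate of Potra and Pt\'ak, it is so if and only if the numerical range of $A^{1/2}$ lies in $\re z\geq\gamma$, and the estimate then also holds under arbitrary positive scalings. The proofs use Ando's inequality in place of a Kantorovich condition. For general matrices we show that, up to a common factor, any finite sequence of positive errors and step lengths that satisfies the strict triangle inequalities can occur. Over $m$ steps this is possible with any $n>2^m$ prescribed eigenvalues off the closed negative real axis.
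\end{abstract}

\section{Introduction}
In the 1970s Pt\'ak proposed to describe the speed of an iteration by a function that compares one step with the next. Such a description, he argued, ought to involve observable quantities and ought to be accurate from the first step on~\cite{Pta77}. For Newton's method he found in~\cite{Pta76} the rate of convergence $\omega$ and the sum $\sigma$ of its iterates,
\begin{equation}\label{eqn:rate}
\omega(t)\equiv\frac{t^2}{2(t^2+\gamma^2)^{1/2}},\qquad
\sigma(t)\equiv\sum_{k=0}^\infty\omega^{(k)}(t)=t-\gamma+(t^2+\gamma^2)^{1/2},
\end{equation}
where $\gamma\geq0$ is a parameter.

Liesen~\cite{Lie16} brought this approach to numerical linear algebra. One of his two examples is the Newton iteration for the square root of $A\in\C^{n\times n}$,
\begin{equation}\label{eqn:newton}
X_{k+1}=G(X_k),\quad k=0,1,2,\dots,\qquad G(X)\equiv\tfrac12(X+X^{-1}A).
\end{equation}
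We denote the spectral norm by $\|\cdot\|$, and the step lengths and errors by
$$t_k\equiv\|X_{k+1}-X_k\|,\qquad e_k\equiv\|X_k-X_*\|,$$
where $X_*$ is the limit of the iteration. Liesen's result~\cite[Theorem~4.1]{Lie16} says that if $X_0$ is invertible, commutes with $A$, and satisfies the Kantorovich-type condition
\begin{equation}\label{eqn:kant}
\sigma_{\min}(X_0)\geq 2t_0,
\end{equation}
then the iteration converges to a square root of $A$, and
\begin{equation}\label{eqn:bound}
e_k\leq\sigma(\omega^{(k)}(t_0)),\quad k=0,1,2,\dots,
\end{equation}
with $\gamma=\gamma_0\equiv(\sigma_{\min}(X_0)(\sigma_{\min}(X_0)-2t_0))^{1/2}$. His experiments leave a mixed picture. The condition (\ref{eqn:kant}) failed for every initial matrix $\alpha A$ that he tried. For a matrix with two large Jordan blocks the quadratic phase was faster than predicted. For the Frank matrix the condition was missed narrowly, and the error stagnated completely for some time. One would like to know which of these effects belong to the method of proof and which belong to the iteration.

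We therefore ask for which matrices the iteration actually has Pt\'ak's rate. For the scalar $A=\gamma^2>0$ and any $X_0>0$, the three relations
\begin{align}
t_{k+1}&\leq\omega(t_k), && k\geq0,\label{eqn:R}\\
e_{k+1}&\leq\varphi(t_k),\quad\text{where }\varphi(t)\equiv(t^2+\gamma^2)^{1/2}-\gamma, && k\geq0,\label{eqn:P}\\
e_{k+1}&\leq\psi(e_k),\quad\text{where }\psi(t)\equiv\frac{t^2}{2(t+\gamma)}, && k\geq1,\label{eqn:E}
\end{align}
hold with equality. For which $A$ and $\gamma$ do they hold for all $X_0=\alpha I$ with $\alpha>0$?

The estimate (\ref{eqn:P}) was obtained for Newton's method in Banach spaces by Potra and Pt\'ak~\cite{PotPta80}; see also~\cite{PotPtaBook84,Yam86}. These works assume the Kantorovich hypotheses. Without them one has the classical bound $e_{k+1}\leq\frac12\|X_k^{-1}\|e_k^2$ for (\ref{eqn:newton}); see~\cite[Theorem~6.9]{HigBook08}. The closest result that we know in terms of the numerical range $W(A)$ is due to Blecher and Wang~\cite[Theorem~4.4]{BleWan16}. For $X_0=I$ and a possibly singular operator with $W(A)$ in a sector $|\arg z|\leq\theta<\pi$, they show that $e_k\leq c\,2^{-k}$ for all sufficiently large $k$, where $c$ depends on $\theta$ and on Crouzeix's constant. For symmetric matrices, a posteriori bounds for rational interpolants of Markov functions are given in~\cite[Corollary~2.2]{BecBisLuc22}. We have not found necessary and sufficient conditions for (\ref{eqn:R}) or (\ref{eqn:P}) in the literature.

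Unless stated otherwise, the eigenvalues of $A$ lie in $\Omega\equiv\C\setminus(-\infty,0]$, and $S\equiv A^{1/2}$ is the principal square root. We write
$$\nu(M)\equiv\min\re W(M)=\lambda_{\min}\bigl(\tfrac12(M+M^*)\bigr)$$
and call $M$ accretive if $\nu(M)\geq0$. We have three aims: (1) to show that (\ref{eqn:R}) holds for all $X_0=\alpha I$ exactly when $\nu(A)\geq\gamma^2$, and (\ref{eqn:P}) exactly when $\nu(S)\geq\gamma$; (2) to find the largest region such that (\ref{eqn:E}) holds for all $X_0=\alpha I$ whenever $W(A)$ lies in it; and (3) to show that for general matrices finite sequences of errors and step lengths can be prescribed, in analogy with the theorem of Greenbaum, Pt\'ak and Strako\v{s} on GMRES~\cite{GrePtaStr96}. The sufficient conditions apply to a class of initial matrices that includes $\alpha I$ and $\alpha A$, however far these are from $S$. They do not apply to every $X_0$ that commutes with $A$, and all results assume exact arithmetic.

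Section~\ref{sec:method} introduces the class of initial matrices and the tool that carries scalar inequalities over to nonnormal matrices. Section~\ref{sec:appl} treats (\ref{eqn:R})--(\ref{eqn:E}) and returns to Liesen's examples. Prescribed convergence curves are the subject of Section~\ref{sec:any}, and Section~\ref{sec:concl} lists what remains open.

\section{Admissible matrices and Ando's inequality}\label{sec:method}
Nondiscrete induction needs a property of $X$ that is inherited by $G(X)$. In~\cite{Lie16} this is a lower bound on $\sigma_{\min}(X)$ in terms of the step length. No such bound is available far from the solution: for $A=\mathrm{diag}(1,b)$ with large $b$ and $X_0=I$, the first steps are long, while $\sigma_{\min}(X_k)=1$ for all $k$. We use instead a property of the rational function that maps $A$ to $X$.

For $z\in\Omega$ with principal square root $s$, let
\begin{align*}
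K(z)&\equiv\{a+bz\;|\;a,b\geq0,\ a+b>0\}\\
&=\{s\rho e^{i\theta}\;|\;\rho>0,\ |\theta|\leq|\arg s|\}.
\end{align*}
This cone contains $s$ but not $0$. It is closed under addition, under multiplication by positive numbers, and under $x\mapsto z/x$.

\medskip
\begin{definition}
A rational function $f$ is called admissible if $f(z)\in K(z)$ for all $z\in\Omega$. A matrix $X$ is called admissible (for $A$) if $X=f(A)$ for such a function.
\end{definition}

\medskip
These functions are familiar as the nonzero rational complete Bernstein functions~\cite{SchSonVon12}, but we need only the definition. Admissible matrices are invertible. They include $\alpha I+\beta A$ for $\alpha,\beta\geq0$, $\alpha+\beta>0$. If $X$ is admissible, then so are $G(X)$ and $\mu X$ for $\mu>0$.

For an admissible $X=f(A)$ we will use the notation
$$Y\equiv G(X),\qquad D\equiv X-Y,\qquad C\equiv(X-S)(X+S)^{-1}.$$
The letters $s,x,y,d,c$ denote the corresponding scalar functions, which are holomorphic on $\Omega$. All these matrices commute. From $Y\pm S=\frac12X^{-1}(X\pm S)^2$ and $D=\frac12X^{-1}(X-S)(X+S)$ we get
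\begin{gather}
C=D(Y+S)^{-1},\qquad C^2=(Y-S)(Y+S)^{-1},\qquad Y-S=CD,\label{eqn:id1}\\
Y-G(Y)=\tfrac12Y^{-1}D^2,\qquad G(Y)-S=\tfrac12Y^{-1}(Y-S)^2.\label{eqn:id2}
\end{gather}
Since $\re(x/s)>0$, the spectral radius of $C$ is less than $1$, and by (\ref{eqn:id1}) each step of the iteration squares $C$. Hence (\ref{eqn:newton}) converges to $X_*=S$ for every admissible $X_0$.

Each of the relations (\ref{eqn:R})--(\ref{eqn:E}) will come from one scalar inequality.

\medskip
\begin{lemma}\label{lem:scalar}
If $z\in\Omega$, $s=\sqrt z$, $x\in K(z)$, $y=\frac12(x+z/x)$ and $d=x-y$, then
\begin{itemize}
\item[(a)] $|y|^2-|d|^2\geq\re z$,
\item[(b)] $|y+s|-|y-s|\geq2\re s$,
\item[(c)] $|y|-|y-s|\geq2\re s-|s|$, with equality for $x=|s|$.
\end{itemize}
\end{lemma}

\medskip
\begin{proof}
Write $x=s\rho e^{i\theta}$ with $|\theta|\leq|\arg s|<\pi/2$, and let $u=\frac12(\rho+\rho^{-1})\geq1$. Then
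$$|y|^2=|s|^2(u^2-\sin^2\theta),\quad |d|^2=|s|^2(u^2-\cos^2\theta),\quad |y\pm s|=|s|(u\pm\cos\theta).$$
The left hand sides of (a) and (b) are thus $|z|\cos2\theta$ and $2|s|\cos\theta$, which gives both assertions. The left hand side of (c) is
$$|s|\bigl((u^2-\sin^2\theta)^{1/2}-u+\cos\theta\bigr).$$
It is nondecreasing in $u$, and at $u=1$ it equals $|s|(2\cos\theta-1)\geq2\re s-|s|$. For $x=|s|$ we have $u=1$ and $|\theta|=|\arg s|$.
\end{proof}

\medskip
We want to turn these inequalities into matrix bounds that depend on a measured norm such as $\|D\|$. The point is that $D/\|D\|$ is a contraction that commutes with $A$, so it can be treated as a second, independent variable. Ando's inequality~\cite{And63} states that
$$\|F(T_1,T_2)\|\leq\max_{|\zeta|,|\eta|\leq1}|F(\zeta,\eta)|$$
for every polynomial $F$ in two variables and all commuting matrices $T_1,T_2$ of norm at most $1$. We use it in the following form.

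\medskip
\begin{lemma}\label{lem:ando}
Let $\Pi$ be an open half-plane and $M$ a matrix with $W(M)\subset\overline\Pi$. Let $p,q$ be holomorphic on an open set that contains $\Pi$ and the eigenvalues of $M$, and suppose that $|p|+|q|\leq1$ on $\Pi$. Then
$$\|p(M)+Tq(M)\|\leq1$$
for every $T$ with $TM=MT$ and $\|T\|\leq1$.
\end{lemma}

\medskip
\begin{proof}
After a rotation and a translation, $\Pi$ is the right half-plane. By continuity it suffices to consider $M+\delta I$ with $\delta>0$, so we may assume that $\nu(M)>0$. Then $T_1=(M-I)(M+I)^{-1}$ satisfies $\|T_1\|<1$, because
$$\|(M+I)v\|^2-\|(M-I)v\|^2=4\re v^*Mv>0\quad\text{for }v\neq0.$$
The function $F(\zeta,\eta)=p\bigl(\frac{1+\zeta}{1-\zeta}\bigr)+\eta\,q\bigl(\frac{1+\zeta}{1-\zeta}\bigr)$ is bounded by $1$ for $|\zeta|<1$, $|\eta|\leq1$. For $0<r<1$ the Taylor polynomials of $F(r\zeta,\eta)$ converge uniformly on the closed bidisk, and so $\|F(rT_1,T)\|\leq1$. Now let $r\to1$.
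\end{proof}

\medskip
In the converse direction we will use the expansion
\begin{equation}\label{eqn:expand}
\|I-\delta M+O(\delta^2)\|=1-\delta\,\nu(M)+O(\delta^2),\qquad\delta\downarrow0.
\end{equation}
It holds because the square of the left hand side is the largest eigenvalue of a Hermitian matrix $I-\delta(M+M^*)+O(\delta^2)$.

The right hand sides in (b) and (c) of Lemma~\ref{lem:scalar} lead to the functions
$$h_1(z)\equiv\re\sqrt z,\qquad h_2(z)\equiv2\re\sqrt z-|z|^{1/2},$$
which are continuous on $\C$. The regions $\{h_j\geq\gamma\}$ are not half-planes, but their complements are convex, and this is enough.

\medskip
\begin{lemma}\label{lem:sep}
Suppose that $h_j\geq\gamma$ on $W(A)$, where either $j=1$ and $\gamma>0$, or $j=2$ and $\gamma\geq0$. Then there is an open half-plane $\Pi\subset\Omega$ such that $W(A)\subset\overline\Pi$ and $h_j\geq\gamma$ on $\Pi$. Moreover, $\nu(S)\geq\gamma$.
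\end{lemma}

\medskip
\begin{proof}
The set $U=\{h_j<\gamma\}$ is open and contains $(-\infty,0)$. We claim that it is convex. For $j=1$ it is $\{|z|+\re z<2\gamma^2\}$. For $j=2$ and $\gamma=0$ it is the sector $|\arg z|>2\pi/3$. For $j=2$ and $\gamma>0$ it is $\{\Phi<\gamma^2\}$, where
$$\Phi(re^{i\theta})=r\,a(\theta),\qquad a(\theta)=\max\{2\cos(\theta/2)-1,\,0\}^2,\quad|\theta|\leq\pi.$$
The function $a$ is continuously differentiable and vanishes for $|\theta|\geq2\pi/3$. For $|\theta|<2\pi/3$ we have $a+a''=3(1-\cos(\theta/2))\geq0$. Away from the rays $|\theta|=2\pi/3$ the Hessian of $\Phi$ has the eigenvalues $0$ and $(a+a'')/r$. Thus $\Phi$ is convex on each line that misses the origin, and by continuity on all lines. This proves the claim.

Since $W(A)$ is convex and disjoint from $U$, there is an open half-plane $\Pi$ with $W(A)\subset\overline\Pi$ and $\Pi\cap\overline U=\emptyset$. It has the stated properties. On $\Pi$ we have $\re\sqrt z\geq h_j(z)\geq\gamma$, so Lemma~\ref{lem:ando} with $q=0$ gives $\|\exp(-\delta(S-\gamma I))\|\leq1$ for all $\delta>0$. By (\ref{eqn:expand}), $\nu(S)\geq\gamma$.
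\end{proof}

\medskip
The last assertion is a mapping theorem for the numerical range of the kind studied by Kato~\cite{Kat65}.

\section{Application to the step lengths and the errors}\label{sec:appl}
Throughout this section $\gamma\geq0$, and $\omega,\sigma,\varphi,\psi$ take the value $0$ at $t=0$. All four functions are increasing in $t$ and nonincreasing in $\gamma$, and
\begin{equation}\label{eqn:conj}
\varphi(t)=\sigma(t)-t=\sigma(\omega(t))=\psi(\sigma(t)).
\end{equation}
For the last equality put $w=\sigma(t)+\gamma=(t^2+\gamma^2)^{1/2}+t$. Then $\gamma^2/w=(t^2+\gamma^2)^{1/2}-t$, and $\psi(\sigma(t))=\frac12(w+\gamma^2/w)-\gamma=\varphi(t)$.

\subsection{The rate of convergence (\ref{eqn:R})}
Suppose that $\nu(A)\geq\gamma^2$. Let $X$ be admissible, and let $t>0$ satisfy $\|D\|\leq t$. On the half-plane $\Pi=\{\re z>\gamma^2\}$, Lemma~\ref{lem:scalar}(a) gives $|d|^2+\gamma^2\leq|y|^2$. By the Cauchy--Schwarz inequality,
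$$t|d|+\gamma^2\leq(t^2+\gamma^2)^{1/2}|y|.$$
We can therefore apply Lemma~\ref{lem:ando} with $M=A$ and
$$p=\frac{td}{(t^2+\gamma^2)^{1/2}y},\qquad q=\frac{\gamma^2}{(t^2+\gamma^2)^{1/2}y},\qquad T=\frac1tD.$$
Both $p(A)$ and $Tq(A)$ are multiples of $DY^{-1}$, and their sum is $t^{-1}(t^2+\gamma^2)^{1/2}DY^{-1}$. With (\ref{eqn:id2}) we obtain
\begin{equation}\label{eqn:stepR}
\|DY^{-1}\|\leq\frac{t}{(t^2+\gamma^2)^{1/2}}\quad\text{and}\quad
\|Y-G(Y)\|\leq\tfrac12\|DY^{-1}\|\,\|D\|\leq\omega(t).
\end{equation}
In the language of nondiscrete induction, the sets
$$Z(t)\equiv\{X\;|\;X\text{ is admissible},\ \|X-G(X)\|\leq t\}$$
satisfy $G(Z(t))\subseteq Z(\omega(t))$. Every admissible $X_0$ lies in one of these sets, so the start of the induction imposes no condition. It turns out that the assumption on $A$ is also necessary.

\medskip
\begin{theorem}\label{thm:R}
Let $A\in\C^{n\times n}$ have its eigenvalues in $\Omega$, and let $\gamma\geq0$. The following are equivalent:
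\begin{itemize}
\item[(i)] $\nu(A)\geq\gamma^2$.
\item[(ii)] For every admissible $X_0$ and all $k\geq0$ we have $t_{k+1}\leq\omega(t_k)$.
\item[(iii)] There are arbitrarily large $\alpha$ such that $t_1\leq\omega(t_0)$ for $X_0=\alpha I$.
\end{itemize}
If they hold, then $e_{k+j}\leq\sigma(\omega^{(j)}(t_k))$ for every admissible $X_0$ and all $j,k\geq0$.
\end{theorem}

\medskip
\begin{proof}
By (\ref{eqn:stepR}), (i) implies (ii), the case $t_k=0$ being trivial. Clearly (ii) implies (iii). It also implies the last assertion, since $e_{k+j}\leq\sum_{i\geq j}t_{k+i}$.

For $X_0=\alpha I$ we have $X_0-X_1=\frac\alpha2(I-\alpha^{-2}A)$ and, by (\ref{eqn:id2}),
$$X_1-X_2=\frac\alpha4(I-\alpha^{-2}A)^2(I+\alpha^{-2}A)^{-1}=\frac\alpha4\bigl(I-3\alpha^{-2}A+O(\alpha^{-4})\bigr)$$
as $\alpha\to\infty$. Now (\ref{eqn:expand}) gives
$$t_0=\frac\alpha2-\frac{\nu(A)}{2\alpha}+O(\alpha^{-3}),\qquad t_1=\frac\alpha4-\frac{3\nu(A)}{4\alpha}+O(\alpha^{-3}).$$
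Since $\omega(t)=t/2-\gamma^2/(4t)+O(t^{-3})$ for large $t$,
$$\omega(t_0)-t_1=\frac{\nu(A)-\gamma^2}{2\alpha}+O(\alpha^{-3}).$$
Hence (iii) implies (i).
\end{proof}

\medskip
For $\gamma=0$ the theorem says that the accretive matrices are precisely those for which, from every start $\alpha I$, each step is at most half as long as its predecessor. If $X_0=\alpha I$ satisfies (\ref{eqn:kant}), then
\begin{equation}\label{eqn:gamma0}
\gamma_0^2=\alpha^2-\|\alpha^2I-A\|\leq\nu(A).
\end{equation}
So for these initial matrices Theorem~\ref{thm:R} contains Liesen's bound.

\subsection{The error estimate (\ref{eqn:P})}
One could derive (\ref{eqn:P}) from (\ref{eqn:R}) by summation, but it holds under a weaker assumption. Suppose only that $\nu(S)\geq\gamma$. Again let $X$ be admissible, and let $t>0$ satisfy $\|D\|\leq t$. This time we regard the scalar functions as functions of $s$ in the open right half-plane, and we take $\Pi=\{\re s>\gamma\}$.

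Dividing Lemma~\ref{lem:scalar}(b) by $|y+s|$ and using (\ref{eqn:id1}), we get $|c|^2+2\gamma/|y+s|\leq1$ on $\Pi$. For every $r>0$ we have $2r|c|\leq r^2+|c|^2$, and hence
$$2r|c|+\frac{2\gamma}{|y+s|}\leq1+r^2.$$
We apply Lemma~\ref{lem:ando} with $M=S$ and
$$p=\frac{2rc}{1+r^2},\qquad q=\frac{2\gamma}{(1+r^2)(y+s)},\qquad T=\frac1tD.$$
Since $D(Y+S)^{-1}=C$, the result is $(2r+2\gamma/t)\|C\|\leq1+r^2$. The choice $r=\varphi(t)/t$ satisfies $r^2+2\gamma r/t=1$, so that $2r+2\gamma/t=(1+r^2)/r$. Therefore
\begin{equation}\label{eqn:stepP}
\|C\|\leq\frac{\varphi(t)}{t}\quad\text{and}\quad\|Y-S\|\leq\|C\|\,\|D\|\leq\varphi(t).
\end{equation}

\begin{theorem}\label{thm:P}
Let $A\in\C^{n\times n}$ have its eigenvalues in $\Omega$, and let $\gamma\geq0$. The following are equivalent:
\begin{itemize}
\item[(i)] $\nu(A^{1/2})\geq\gamma$.
\item[(ii)] Every admissible $X$ satisfies
$$\|G(X)-A^{1/2}\|\leq\bigl(\|G(X)-X\|^2+\gamma^2\bigr)^{1/2}-\gamma.$$
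\item[(iii)] There are arbitrarily large $\alpha$ such that $e_1\leq\varphi(t_0)$ for $X_0=\alpha I$.
\end{itemize}
If $W(A)\subset\Omega$, then they hold with $\gamma=\min_{z\in W(A)}\re\sqrt z$.
\end{theorem}

\medskip
\begin{proof}
By (\ref{eqn:stepP}), (i) implies (ii); if $D=0$, then $Y=S$ by (\ref{eqn:id1}). Clearly (ii) implies (iii). For $X_0=\alpha I$ we have $X_1-S=\frac\alpha2(I-2\alpha^{-1}S+\alpha^{-2}A)$ and $t_0=\alpha/2+O(\alpha^{-1})$. By (\ref{eqn:expand}),
$$e_1=\frac\alpha2-\nu(S)+O(\alpha^{-1}),\qquad\text{while}\quad\varphi(t_0)=\frac\alpha2-\gamma+O(\alpha^{-1}).$$
Hence (iii) implies (i). The last assertion is Lemma~\ref{lem:sep} with $j=1$.
\end{proof}

\medskip
Statement (ii) does not depend on how $X$ was computed. Under (i), every admissible approximation $X$ to $S$ satisfies the two-sided bound
$$t-\varphi(t)\leq\|X-S\|\leq t+\varphi(t),\qquad t=\tfrac12\|X-X^{-1}A\|.$$
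This covers all approximations $\alpha I+\beta A+\sum_jw_jA(A+\tau_jI)^{-1}$ with $\alpha,\beta\geq0$ and $w_j,\tau_j>0$. Statement (ii) also covers the scaled iteration $X_{k+1}=G(\mu_kX_k)$, whose analysis is proposed in~\cite[Section~5]{Lie16}. For an admissible $X_0$ and any positive $\mu_k$, chosen adaptively or not, (i) gives
$$\|X_{k+1}-S\|\leq\varphi(\|X_{k+1}-\mu_kX_k\|),\qquad k=0,1,2,\dots\,.$$

\subsection{The error recursion (\ref{eqn:E})}
Suppose that $h_2\geq\gamma$ on $W(A)$, and let $\Pi$ be the half-plane from Lemma~\ref{lem:sep}. Let $X$ be admissible, and let $e>0$ satisfy $\|Y-S\|\leq e$. By Lemma~\ref{lem:scalar}(c), $|y-s|+\gamma\leq|y|$ on $\Pi$. Lemma~\ref{lem:ando} with $M=A$ and
$$p=\frac{y-s}{y},\qquad q=\frac\gamma y,\qquad T=\frac1e(Y-S)$$
gives $(1+\gamma/e)\|(Y-S)Y^{-1}\|\leq1$. With (\ref{eqn:id2}),
\begin{equation}\label{eqn:stepE}
\|G(Y)-S\|\leq\tfrac12\|(Y-S)Y^{-1}\|\,\|Y-S\|\leq\psi(e).
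\end{equation}

If $A$ is accretive, there is a second choice of $\gamma$, which stays positive even when $0\in W(A)$. For $z$ in the right half-plane, Lemma~\ref{lem:scalar}(c) gives $|y-s|+(\sqrt2-1)|s|\leq|y|$. We keep $p$ and take
$$q=(\sqrt2-1)\frac sy,\qquad T=\frac{\sigma_{\min}(S)}{e}\,S^{-1}(Y-S).$$
Then $\|T\|\leq1$, and we obtain (\ref{eqn:stepE}) with $\gamma=(\sqrt2-1)\sigma_{\min}(S)$.

\medskip
\begin{theorem}\label{thm:E}
Let $A\in\C^{n\times n}$ have its eigenvalues in $\Omega$, and let $\gamma\geq0$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $2\re\sqrt z-|z|^{1/2}\geq\gamma$ for all $z\in W(A)$.
\item[(b)] $A$ is accretive and $\gamma=(\sqrt2-1)\,\sigma_{\min}(A^{1/2})$.
\end{itemize}
Then, for every admissible $X_0$,
$$e_{k+1}\leq\psi(e_k),\qquad k=1,2,\dots,$$
and (\ref{eqn:P}) and (\ref{eqn:bound}) hold as well. The region in (a) cannot be enlarged within $\Omega$: for each scalar $A=z\in\Omega$ outside it, some $X_0>0$ gives $e_2>\psi(e_1)$.
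\end{theorem}

\medskip
\begin{proof}
The recursion is (\ref{eqn:stepE}) with $X=X_{k-1}$, the case $e_k=0$ being trivial.

Next we show that $\nu(S)\geq\gamma$. In case (a) this is part of Lemma~\ref{lem:sep}. In case (b) we have $h_2\geq0$ on $W(A)$, so the same lemma gives $\nu(S)\geq0$. Write $S=H_1+iH_2$ with Hermitian $H_1,H_2$, and let $v$ be a unit vector with $H_1v=\nu(S)v$. Then
$$0\leq\re v^*Av=\nu(S)^2-\|H_2v\|^2\quad\text{and}\quad\|Sv\|^2=\nu(S)^2+\|H_2v\|^2.$$
Consequently,
\begin{equation}\label{eqn:nusigma}
\nu(S)\geq\sigma_{\min}(S)/\sqrt2\geq\gamma.
\end{equation}
In both cases Theorem~\ref{thm:P} gives (\ref{eqn:P}). By (\ref{eqn:conj}), $e_1\leq\sigma(\omega(t_0))$ and $e_0\leq t_0+e_1\leq\sigma(t_0)$. The remaining cases of (\ref{eqn:bound}) follow by induction from $\psi\circ\sigma=\sigma\circ\omega$.

Finally, let $A=z\in\Omega$ with $h_2(z)<\gamma$. If $z$ is not real, take $X_0=|z|^{1/2}$. Otherwise take any positive $X_0\neq\sqrt z$. In both cases $e_1>0$ and $|X_1|=e_1+h_2(z)<e_1+\gamma$, so that $e_2=e_1^2/(2|X_1|)>\psi(e_1)$.
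\end{proof}

\medskip
With $\gamma=0$, case (a) says that after the first step the error is at least halved in every step, provided that $W(A)$ lies in the closed sector $|\arg z|\leq2\pi/3$. For these matrices stagnation is impossible, and no larger angle gives the factor $1/2$.

The parameter in (b) is optimal for (\ref{eqn:bound}) up to the factor $1+\sqrt2$. Indeed, if (\ref{eqn:bound}) holds with $k=1$ for all $X_0=\alpha I$, then Theorem~\ref{thm:P} shows that $\gamma\leq\nu(S)\leq\sigma_{\min}(S)$.

We add two remarks on the scope of the results. First, in (\ref{eqn:stepR}), (\ref{eqn:stepP}) and (\ref{eqn:stepE}) the numbers $t$ and $e$ were arbitrary upper bounds for spectral norms, and only one factor of each product had to be estimated in that norm. The sufficient conditions therefore remain valid when $t_k$ and $e_k$ are measured in the Frobenius norm, or in any unitarily invariant norm that dominates the spectral norm.

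Second, let $A$ be accretive and singular. If $Av=0$, then $v^*(A+A^*)v=0$, hence $(A+A^*)v=0$ and $A^*v=0$. So $A$ is unitarily similar to $0\oplus A'$ with $A'$ accretive and nonsingular. For $X_0=\alpha I$ the zero block has the iterates $2^{-k}\alpha I$. Thus (\ref{eqn:R})--(\ref{eqn:E}) hold for $A$ with $\gamma=0$.

\subsection{Examples}
The following examples can all be evaluated by hand. We write $J_n(\lambda)$ for the Jordan block of order $n$. For real $\lambda$ it satisfies $\nu(J_n(\lambda))=\lambda-\cos\frac{\pi}{n+1}$.

\smallskip
{\em The initial matrices $\alpha A$.\/} The Moler matrix in~\cite[Section~4.2]{Lie16} is positive definite, and the two matrices $\mathrm{diag}(J_{50}(\lambda),J_{50}(2.5))$, $\lambda\in\{1,1.5\}$, used there have $\nu(A)>0$. For these matrices all three theorems apply with $X_0=\alpha A$ and any $\alpha>0$. The failure of (\ref{eqn:kant}) for these initial matrices thus does not indicate any loss of Pt\'ak's rate.

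\smallskip
{\em A Jordan block.\/} Let $A=J_n(1)=I+N$. By (\ref{eqn:gamma0}),
$$\gamma_0\leq\nu(A)^{1/2}\leq\frac{\pi}{\sqrt2\,(n+1)}$$
whenever $X_0=\alpha I$ satisfies (\ref{eqn:kant}). On the other hand, $S^{-1}=\sum_{j<n}\binom{-1/2}{j}N^j$, so that
$$\|S^{-1}\|\leq\sum_{j=0}^{n-1}\frac1{4^j}\binom{2j}{j}=\frac{2n}{4^n}\binom{2n}{n}\leq2\Bigl(\frac n\pi\Bigr)^{1/2}.$$
The Rayleigh quotient of $A^{-1}$ at the vector of alternating signs shows that $\|S^{-1}\|^2\geq\|A^{-1}\|\geq(n+1)/2$. With (\ref{eqn:nusigma}) we get
$$\Bigl(\frac{\pi}{8n}\Bigr)^{1/2}\leq\nu(S)\leq\sigma_{\min}(S)\leq\Bigl(\frac{2}{n+1}\Bigr)^{1/2}.$$
The best $\gamma$ that is valid for all $X_0=\alpha I$ therefore has the exact order $n^{-1}$ in (\ref{eqn:R}), but $n^{-1/2}$ in (\ref{eqn:P}) and (\ref{eqn:bound}). For $n=50$ we have $\gamma_0<0.044$, while (\ref{eqn:P}) holds with $\gamma=0.088$ and (\ref{eqn:bound}) with $\gamma=0.051$. The same is true after adding the block $J_{50}(2.5)$. Since $\gamma$ is the level at which the bounds turn from linear to quadratic, the quadratic phase begins earlier than $\gamma_0$ predicts. This agrees with Liesen's observation for that matrix.

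\smallskip
{\em A matrix of order two.\/} For $A=\bigl[\begin{smallmatrix}1&b\\0&1\end{smallmatrix}\bigr]$ with $b\geq0$ we have $\nu(A)=1-b/2$ and $\nu(S)=1-b/4$. If $2<b\leq4$, then $0$ is an interior point of $W(A)$. No $X_0=\alpha I$ satisfies (\ref{eqn:kant}), and (\ref{eqn:R}) fails for large $\alpha$ even with $\gamma=0$. Nevertheless, (\ref{eqn:P}) holds with $\gamma=1-b/4$ for every admissible $X_0$.

\smallskip
{\em Frank matrix.\/} The leading $3\times3$ submatrix of the Frank matrix of order $12$ has the rows $(12,11,10)$, $(11,11,10)$ and $(0,10,10)$. For $v=(1,-2,1,0,\dots,0)^T$ we get $v^TAv=-8$. By Theorem~\ref{thm:R}, $t_1>t_0/2$ for $X_0=\alpha I$ and all large $\alpha$. Here it is the rate itself that fails, for every value of $\gamma$.

\section{Iterations with prescribed errors and step lengths}\label{sec:any}
It is natural to look for other functions that could replace $\omega$, $\varphi$ and $\psi$ for general matrices. We will now see that there are none, even if the eigenvalues of $A$ are known.

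Fix $m\geq1$. A vector $\xi=(\varepsilon_0,\dots,\varepsilon_m,\tau_0,\dots,\tau_{m-1})$ with positive entries will be called a {\em convergence curve} if
\begin{equation}\label{eqn:triangle}
|\varepsilon_k-\varepsilon_{k+1}|<\tau_k<\varepsilon_k+\varepsilon_{k+1},\qquad k=0,\dots,m-1.
\end{equation}
The errors and step lengths of any sequence in a metric space satisfy the non-strict form of (\ref{eqn:triangle}). The convergence curves form an open subset of ${\mathbb R}^{2m+1}$, and any positive $\varepsilon_0,\dots,\varepsilon_m$ can be completed to one.

\subsection{A construction}
Let $s_1,\dots,s_n$ lie in the open right half-plane, and let $g_0,\dots,g_m$ be holomorphic there. For a matrix $R$ with these eigenvalues put
$$\Xi(R)\equiv\Bigl(\bigl(\|g_k(R)\|\bigr)_{k=0}^m,\ \bigl(\|g_{k+1}(R)-g_k(R)\|\bigr)_{k=0}^{m-1}\Bigr).$$

\begin{lemma}\label{lem:constr}
Suppose that no nontrivial linear combination of $1,g_0,\dots,g_m$ vanishes at all of $s_1,\dots,s_n$, counting multiplicities. Let $B$ be a closed ball of convergence curves. Then there are a constant $L$ and matrices $R_\kappa(\xi)\in\C^{n\times n}$ with the eigenvalues $s_1,\dots,s_n$, depending continuously on $\xi\in B$, such that
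$$\|\Xi(R_\kappa(\xi))-\kappa\xi\|\leq L\quad\text{for all }\xi\in B\text{ and }\kappa>0.$$
\end{lemma}

\begin{proof}
Let $M$ be a companion matrix of $\prod_{j<n}(s-s_j)$, with a cyclic vector $v$. Let $\widehat g_k(s)=(g_k(s)-g_k(s_n))/(s-s_n)$. If $\sum_k\beta_k\widehat g_k(M)v=0$, then $\sum_k\beta_k\widehat g_k$ vanishes at $s_1,\dots,s_{n-1}$, counting multiplicities. Hence $\sum_k\beta_k(g_k-g_k(s_n))$ vanishes at $s_1,\dots,s_n$, and all $\beta_k$ are zero. So the vectors $\widehat g_k(M)v$ are linearly independent. After a change of basis, $\widehat g_k(M)v=b_k$ for $k=0,\dots,m$, where $b_0,\dots,b_{n-2}$ is the standard basis of $\C^{n-1}$.

For $\xi\in B$, the inequalities (\ref{eqn:triangle}) allow us to define $\theta_k\in(0,\pi)$ by
$$\tau_k^2=\varepsilon_k^2+\varepsilon_{k+1}^2-2\varepsilon_k\varepsilon_{k+1}\cos\theta_k.$$
Define unit vectors by $u_0=b_0$ and $u_{k+1}=\cos\theta_k\,u_k+\sin\theta_k\,b_{k+1}$. Let $P=P(\xi)$ be given by $Pb_k=\varepsilon_ku_k$ for $k\leq m$ and $Pb_k=b_k$ for $k>m$. This matrix is upper triangular with positive diagonal, it is continuous in $\xi$, and
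$$\|Pb_k\|=\varepsilon_k\quad(k\leq m),\qquad\|Pb_{k+1}-Pb_k\|=\tau_k\quad(k<m).$$
We set
$$R=R_\kappa(\xi)\equiv\begin{bmatrix}PMP^{-1}&\kappa Pv\\0&s_n\end{bmatrix}.$$
From $g_k(R)-g_k(s_n)I=\widehat g_k(R)(R-s_nI)$ we read off
$$g_k(R)=\begin{bmatrix}Pg_k(M)P^{-1}&\kappa Pb_k\\0&g_k(s_n)\end{bmatrix}.$$
The diagonal blocks do not depend on $\kappa$ and are bounded on $B$, which proves the assertion.
\end{proof}

\medskip
The remaining discrepancy is removed by Brouwer's fixed point theorem. Let $B$ have center $\xi_*$ and radius $r$, and let $F:B\to{\mathbb R}^{2m+1}$ be continuous. Then
\begin{equation}\label{eqn:brouwer}
\max_{\xi\in B}\|F(\xi)-\xi\|\leq r\quad\text{implies}\quad\xi_*\in F(B),
\end{equation}
because $\xi\mapsto\xi_*+\xi-F(\xi)$ maps $B$ into itself.

\subsection{Two theorems for the iteration (\ref{eqn:newton})}
Let $X_0=\alpha I$. Since each step squares $C$, we have $X_k-S=g_{\alpha,k}(S)$, where
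\begin{equation}\label{eqn:g}
g_{\alpha,k}(s)=\frac{(\alpha-s)^{2^k}}{Q_k(s)},\qquad Q_k(s)=\frac{(\alpha+s)^{2^k}-(\alpha-s)^{2^k}}{2s}.
\end{equation}
The $Q_k$ are polynomials without zeros in the open right half-plane. We have $Q_0=1$ and $\deg Q_k=2^k-2$ for $k\geq1$, and $Q_k$ divides $Q_{k+1}$.

\medskip
\begin{theorem}\label{thm:any}
Let $\alpha>0$ and $n>2^m$, let $\lambda_1,\dots,\lambda_n\in\Omega$, and let $\xi_*=(\varepsilon_0,\dots,\varepsilon_m,\tau_0,\dots,\tau_{m-1})$ be a convergence curve. For every sufficiently large $\kappa$ there is a matrix $A\in\C^{n\times n}$ with the eigenvalues $\lambda_1,\dots,\lambda_n$ such that the iteration (\ref{eqn:newton}) with $X_0=\alpha I$ satisfies
$$e_k=\kappa\varepsilon_k\quad(0\leq k\leq m),\qquad t_k=\kappa\tau_k\quad(0\leq k<m).$$
If $n\leq2^m$ and all $\lambda_j$ equal $\alpha^2$, then no such matrix exists.
\end{theorem}

\medskip
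\begin{proof}
Let $g_k=g_{\alpha,k}$ and $s_j=\sqrt{\lambda_j}$. At $s=\alpha$ the functions $1,g_0,\dots,g_m$ vanish to the distinct orders $0,1,2,4,\dots,2^m$, so they are linearly independent. The product of $Q_m$ with a nontrivial linear combination of them is a nonzero polynomial of degree at most $2^m<n$. Hence Lemma~\ref{lem:constr} applies.

Take a ball $B$ of convergence curves with center $\xi_*$ and radius $r>0$, and let $\kappa>L/r$. By (\ref{eqn:brouwer}) with $F(\xi)=\kappa^{-1}\Xi(R_\kappa(\xi))$, one of the matrices $R=R_\kappa(\xi)$ satisfies $\Xi(R)=\kappa\xi_*$. Since $R$ is the principal square root of $A=R^2$, this $A$ has the required properties.

If $n\leq2^m$ and all $\lambda_j=\alpha^2$, then $(\alpha I-S)^{2^m}=0$, and (\ref{eqn:g}) gives $e_m=0$.
\end{proof}

\medskip
In particular, the relative errors $e_k/e_0$ may stagnate exactly, grow, or oscillate in any prescribed way during these $m$ steps. They may also remain equal to $1$ while all ratios $t_k/e_k$ are as small as we like. A short step then says nothing about the error, in contrast to Theorem~\ref{thm:P}.

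For large $\kappa$, the matrices in Theorem~\ref{thm:any} have square roots that are large compared with $\alpha$. Liesen's experiments use $\alpha^2\geq2\|A\|$, and one might hope that a large $\alpha$ enforces regular behavior. The next result shows that irregular behavior can still occur after a delay.

\medskip
\begin{theorem}\label{thm:delay}
Let $\eta>0$, and let $\xi_*=(\varepsilon_0,\dots,\varepsilon_m,\tau_0,\dots,\tau_{m-1})$ be a convergence curve. There are a matrix $A$ of order $m+2$ with distinct positive eigenvalues, a number $\alpha>0$ with $\|A\|\leq\eta\alpha^2$, and an index $\ell$, such that the iteration (\ref{eqn:newton}) with $X_0=\alpha I$ satisfies
$$e_{\ell+k}=\varepsilon_k\quad(0\leq k\leq m),\qquad t_{\ell+k}=\tau_k\quad(0\leq k<m).$$
\end{theorem}

\begin{proof}
By (\ref{eqn:g}), as $\ell\to\infty$,
$$g_{2^\ell,\ell+k}(s)=2s\left(\Bigl(\frac{1+2^{-\ell}s}{1-2^{-\ell}s}\Bigr)^{2^{\ell+k}}-1\right)^{-1}\longrightarrow\ g_k(s)\equiv\frac{2s}{\exp(2^{k+1}s)-1}$$
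for each $s>0$. The functions $1,g_0,\dots,g_m$ have different rates of decay for $s\to\infty$, so they are linearly independent on $(0,\infty)$. Hence there are $n=m+2$ distinct positive points $s_j$ at which no nontrivial linear combination of them vanishes simultaneously.

Apply Lemma~\ref{lem:constr} to a ball $B$ of convergence curves with center $\xi_*$ and radius $r>0$, and fix $\kappa>2L/r$. The matrices $R=R_\kappa(\xi)$, $\xi\in B$, form a bounded set and share the simple eigenvalues $s_j$. By Lagrange interpolation, $g_{2^\ell,\ell+k}(R)\to g_k(R)$ uniformly on this set. Let $F_\ell(\xi)$ be $\kappa^{-1}\Xi(R_\kappa(\xi))$, formed with the functions $g_{2^\ell,\ell+k}$ in place of $g_k$. For large $\ell$ we then have
$$\|F_\ell(\xi)-\xi\|\leq r\quad\text{and}\quad\|R_\kappa(\xi)^2\|\leq4^\ell\eta\quad\text{for all }\xi\in B.$$
By (\ref{eqn:brouwer}), $F_\ell(\xi)=\xi_*$ for some $\xi\in B$. Dividing both $S$ and $X_0$ by $\kappa$ divides all iterates by $\kappa$. Thus $A=\kappa^{-2}R_\kappa(\xi)^2$ and $\alpha=2^\ell/\kappa$ have the required properties.
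\end{proof}

\medskip
The initial matrix in Theorem~\ref{thm:delay} satisfies $2t_0\leq(1+\eta)\sigma_{\min}(X_0)$. So if (\ref{eqn:kant}) is relaxed by any factor greater than $1$, with no assumption on the numerical range, then every convergence curve occurs as a section of some iteration.

\section{Discussion and outlook}\label{sec:concl}
For scalar initial matrices, the condition (\ref{eqn:kant}) combines two requirements: that $W(A)$ lies in the right half-plane, and that $X_0$ is large enough. The second can be dropped. The first is exactly what Pt\'ak's rate needs if it is to hold for all such initial matrices. The error estimate of Potra and Pt\'ak, usually a companion of that rate, has a larger range of validity, which is determined by $W(A^{1/2})$. The eigenvalues cannot take over the role of these numerical ranges. By Theorem~\ref{thm:any}, a general description of stagnation, of the kind sought in~\cite{Lie16} for the Frank matrix, has to use further information about $A$.

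Our necessity statements concern the whole family $X_0=\alpha I$. For one particular $X_0$ the inequalities may hold although the conditions fail. For (\ref{eqn:E}) we have found the optimal region for $W(A)$, but not a characterization of all matrices for which the recursion holds. We also do not know the best constant in Theorem~\ref{thm:E}(b), which for the bound (\ref{eqn:bound}) lies between $\sqrt2-1$ and $1$.

For scaled iterations we have an error estimate in every step, but no rate that describes the acceleration achieved by a good scaling. Finally, Ando's inequality needs commuting matrices. It would be interesting to know whether similar laws hold for accretive $A$ in the full Newton method, where each step solves a Sylvester equation and $X_0$ need not commute with $A$.

\begin{thebibliography}{99}

\bibitem{And63} {\sc T.~Ando}, {\em On a pair of commutative contractions}, Acta Sci. Math. (Szeged), 24 (1963), pp.~88--90.

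\bibitem{BecBisLuc22} {\sc B.~Beckermann, J.~Bisch, and R.~Luce}, {\em On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices}, arXiv:2106.05098, 2021.

\bibitem{BleWan16} {\sc D.~P. Blecher and Z.~Wang}, {\em Roots in operator and Banach algebras}, arXiv:1510.00306, 2015.

\bibitem{GrePtaStr96} {\sc A.~Greenbaum, V.~Pt\'ak, and Z.~Strako\v{s}}, {\em Any nonincreasing convergence curve is possible for GMRES}, SIAM J. Matrix Anal. Appl., 17 (1996), pp.~465--469.

\bibitem{HigBook08} {\sc N.~J. Higham}, {\em Functions of Matrices: Theory and Computation}, SIAM, Philadelphia, 2008.

\bibitem{Kat65} {\sc T.~Kato}, {\em Some mapping theorems for the numerical range}, Proc. Japan Acad., 41 (1965), pp.~652--655.

\bibitem{Lie16} {\sc J.~Liesen}, {\em Pt\'ak's nondiscrete induction and its application to matrix iterations}, arXiv:1405.2683, 2014.

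\bibitem{PotPta80} {\sc F.~A. Potra and V.~Pt\'ak}, {\em Sharp error bounds for Newton's process}, Numer. Math., 34 (1980), pp.~63--72.

\bibitem{PotPtaBook84} {\sc F.~A. Potra and V.~Pt\'ak}, {\em Nondiscrete Induction and Iterative Processes}, Research Notes in Mathematics 103, Pitman, Boston, 1984.

\bibitem{Pta76} {\sc V.~Pt\'ak}, {\em The rate of convergence of Newton's process}, Numer. Math., 25 (1976), pp.~279--285.

\bibitem{Pta77} {\sc V.~Pt\'ak}, {\em What should be a rate of convergence?}, RAIRO Anal. Num\'er., 11 (1977), pp.~279--286.

\bibitem{SchSonVon12} {\sc R.~L. Schilling, R.~Song, and Z.~Vondra\v{c}ek}, {\em Bernstein Functions: Theory and Applications}, 2nd ed., De Gruyter, Berlin, 2012.

\bibitem{Yam86} {\sc T.~Yamamoto}, {\em Error bounds for Newton's iterates derived from the Kantorovich theorem}, Numer. Math., 48 (1986), pp.~91--98.

\end{thebibliography}

\end{document}
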